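# The Determinism Trap: Sharp Limits of Deterministic, Coordinate-Symmetric Methods for Root-Finding Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Xuan and Carbone (2026) solve root-finding bilevel optimization by Jacobian-free two-time-scale stochastic approximation, with mean squared error $O(T^{-a})$ for $a\in(1/2,1)$. We determine how far methods of this kind can be improved. We assume Lipschitz maps, a strongly convex lower level, one-point strong monotonicity of the reduced residual, and a fresh finite-variance sample at each call. Consider all deterministic Jacobian-free methods that treat the lower-level coordinates symmetrically. They may use any step sizes, momentum, clipping or inner loops. For large $T$, their dimension-free minimax error is
$$\Theta\big((\sigma_\alpha^2+\kappa s^2)/(\rho^2T)\big).$$
Here $\sigma_\alpha$ is the residual noise, $s$ the lower-level noise in residual units, $\rho$ the stability constant and $\kappa$ the condition number. The factor $\kappa$ persists even with exact residuals and a quadratic lower level. It falls to $O(\log^2\kappa)$ if the method may flip its own coins, and to $\kappa^{o(1)}$ for deterministic methods if the reduced residual is strongly monotone. Internal randomness thus gives a polynomial speedup although the oracle is already random.

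## 1 Introduction

Root-finding bilevel optimization (RF-BO) asks for a parameter at which a residual vanishes once an inner problem has been solved:
$$H(\alpha^*)=0,\qquad H(\alpha):=h(\alpha,\theta^*(\alpha)),\qquad \theta^*(\alpha):=\arg\min_\theta R(\alpha,\theta).\tag{1}$$
Li, Xuan and Carbone [1] introduced this class to describe the tuning of temperatures and penalties. They observe that minimizing $\|H\|^2$ multiplies Jacobian noise by the residual, which they call the Variance Trap. Their remedy is two-time-scale stochastic approximation (TTSA), which uses only samples of $\nabla_\theta R$ and $h$.

Their analysis rests on $L$-Lipschitz maps, a $\mu$-strongly convex lower level, and the one-point inequality $\langle H(\alpha),\alpha-\alpha^*\rangle\ge\rho\|\alpha-\alpha^*\|^2$ [1, Appendix B]. With noise levels $\sigma_\theta$ and $\sigma_\alpha$, put
$$\kappa=\frac{L^2}{\mu\rho},\qquad s=\frac{L\sigma_\theta}{\mu},\qquad S^2=\sigma_\alpha^2+s^2 .$$
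Linear problems already force error $\Omega(S^2/(\rho^2T))$. We ask whether a better Jacobian-free update can reach this level.

**The Determinism Trap.** An accurate value of $H$ needs an expensive inner solve, so a method can afford few of them. If their locations can be predicted, an instance can withhold the direction of the root at exactly those locations. The oracle's noise need not make them unpredictable.

**Our Approach: A Decoy Field.** We build a strong vector field that is nearly orthogonal to the position vector and has positively correlated values at the queries. We pair it with noise whose sample paths usually coincide after relabeling coordinates.

The paper has three contributions, all for large $T$ and in the worst case over dimensions. **First**, every deterministic symmetric method (Section 3) amplifies the lower-level variance by $\Omega(\kappa)$. This is the main result. **Second**, an extragradient method matches the bound up to a universal constant. **Third**, either randomization or full strong monotonicity removes the polynomial factor.

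**Table 1.** Mean squared error of Jacobian-free methods for large $T$.

| Methods | Upper-level condition | Error |
|---|---|---|
| TTSA [1] | one-point | $O(T^{-a})$, $a<1$ |
| Single time scale [3] | contraction | $O(1/T)$, problem-dependent constant |
| **Deterministic symmetric (Thms. 1, 2)** | one-point | $\Theta\big((\sigma_\alpha^2+\kappa s^2)/(\rho^2T)\big)$ |
| Randomized (Thm. 3) | one-point | $O\big(S^2\log^2(2\kappa)/(\rho^2T)\big)$ |
| Deterministic symmetric (Thm. 4) | strongly monotone | $\kappa^{o(1)}S^2/(\rho^2T)$ |

## 2 Related Work

For nonlinear TTSA, Doan [2] proved the rate $O(T^{-2/3})$. Under contraction assumptions, Chandak [3] obtained $O(T^{-a})$ with separated time scales and $O(1/T)$ with proportional step sizes. Zeng and Doan [4] accelerate multi-time-scale schemes by averaging the operators.

The closest lower bound is due to Sarkar and Aggarwal [5]. They show that a merely Lipschitz remainder forces the plain recursion to have rate $T^{-a}$. They stress that this does not restrict modified updates, and they remove the bias in a normal form where the remainder is observed. Lamouri, Baudry and Gast [6] give lower bounds for the constant-step recursion. Our bound covers all deterministic symmetric update rules and identifies the optimal dependence on the parameters. The bilevel oracle lower bounds in [7–9] concern stationary points of a nonconvex upper objective, a different problem from (1).

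Choosing an instance after simulating a deterministic method is the classical resisting-oracle argument [10, 11]. With noiseless oracles it separates deterministic from randomized methods, for example in integration [10] and nonsmooth optimization [12]. Here it must work against an unbiased noisy oracle, for which we use affine hashing [13]. The decoy field is in the spirit of the fixed-point-free constructions of Kakutani [14] and Benyamini and Sternfeld [15].

Our upper bounds combine known tools. Theorem 2 adapts extragradient analysis [16, 17]. Theorem 3 uses the multilevel estimator of Blanchet and Glynn [18], which was applied to inner SGD by Asi et al. [19] and to bilevel problems by Hu et al. [20]. Theorem 4 combines recursive regularization [21, 22] with inexact proximal extragradient steps [23].

## 3 Formulation and Jacobian-Free Methods

### 3.1 Problem Formulation

An instance of (1) has $\alpha\in\mathbb R^d$ and $\theta\in\mathbb R^p$, with $d,p$ arbitrary. A *gradient call* at $(\alpha,\theta)$ returns an estimate of $\nabla_\theta R(\alpha,\theta)$. A *residual call* returns an estimate of $h(\alpha,\theta)$.

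A method with *budget* $T$ makes at most $T$ adaptive calls of each kind and outputs $\hat\alpha$. It knows $T$, the dimensions and all constants in Section 5.1. It is *deterministic* if its calls and output are functions of past responses.

**Definition.** A method is *symmetric* if permuting the coordinates of all past gradient responses, by one common permutation, permutes the next $\theta$ in the same way. The next $\alpha$, the kind of call and the output must stay unchanged.

No restriction is placed on how the method treats $\alpha$ or the residuals. Symmetry prevents it from using a designated noisy coordinate as a coin.

### 3.2 A Jacobian-Free Update Rule

Define $\hat H_n(\alpha)$ as follows. Take $n$ SGD steps on $R(\alpha,\cdot)$ from $\theta=0$, with step sizes $1/(\mu t+L)$. Then average $n$ residual calls at the last iterate. Let $\Pi$ be the projection onto $\mathcal A=\{\|\alpha\|\le D\}$, where $D$ bounds $\|\alpha^*\|$, and let $n_0$ be as in Lemma A.2.

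**Algorithm 1 (Staged extragradient).** Start at $\alpha=0$ and set $\gamma=1/(6\kappa\rho)$. In stage $i=1,2,\dots$, put $n=2^in_0$ and repeat $\lceil24\kappa\rceil$ times:
$$z\leftarrow\Pi\big(\alpha-\gamma\hat H_n(\alpha)\big),\qquad \alpha\leftarrow\Pi\big(\alpha-\gamma\hat H_n(z)\big).$$
Stop after the last stage that fits in the budget.

### 3.3 Analysis: How the Trap Works

We first give the idea informally, with $\rho=1$ and target accuracy $\varepsilon$. The method sees a decoy field of size $\sqrt\kappa\,\varepsilon$. A correction of size $O(\varepsilon)$ restores the one-point inequality and points toward the root. Seeing this correction takes about $s^2/\varepsilon^2$ gradient calls per location.

At any one location, the correction becomes unnecessary if we move the root by $\varepsilon/\sqrt\kappa$ against the decoy there. About $\kappa$ such shifts in orthogonal directions have total length $\varepsilon$. So about $\kappa$ accurate evaluations can all be made uninformative.

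## 4 Methods Covered by the Lower Bound

The following are deterministic and symmetric when started at $\theta=0$, with any projection of $\theta$ taken onto a permutation-invariant convex set. **Two-time-scale updates:** the algorithm of [1] with arbitrary step sizes and clipping thresholds, including data-dependent ones. **Memory and extrapolation:** momentum, iterate or operator averaging, extragradient, and additional time scales. **Coordinatewise rules:** Adam, AdaGrad, sign updates and medians. **Nested schemes:** inner loops with deterministic stopping rules, including multilevel schemes with fixed schedules.

## 5 Theoretical Analysis

### 5.1 Assumptions

Fix $L\ge\mu>0$, $\rho>0$, $D>0$, $\sigma_\theta>0$ and $\sigma_\alpha\ge0$, with $\kappa\ge1$.

**Assumption 1 (Regularity).** Each $R(\alpha,\cdot)$ is differentiable and $\mu$-strongly convex. Between $(\alpha,\theta)$ and $(\tilde\alpha,\tilde\theta)$, each of $\nabla_\theta R$ and $h$ changes by at most $L(\|\alpha-\tilde\alpha\|+\|\theta-\tilde\theta\|)$.

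**Assumption 2 (Noise).** Every call uses fresh independent randomness and is unbiased. The mean squared error is at most $\sigma_\theta^2$ for gradient calls and $\sigma_\alpha^2$ for residual calls.

**Assumption 3 (Stability).** For all $\alpha$, $\langle H(\alpha),\alpha-\alpha^*\rangle\ge\rho\|\alpha-\alpha^*\|^2$. Also $\|\alpha^*\|\le D$ and $\|\theta^*(0)\|\le D$.

It follows that $\theta^*$ is $L/\mu$-Lipschitz and $H$ is $2\kappa\rho$-Lipschitz. Below, $c,C>0$ are universal constants. "Large $T$" means $T\ge T_0$, where $T_0$ depends on the fixed parameters but not on $d$, $p$ or the method.

### 5.2 Variance Amplification

**Proposition 1 (Linear Benchmark).** For large $T$, every method, randomized or not, has error $\mathbb E\|\hat\alpha-\alpha^*\|^2\ge cS^2/(\rho^2T)$ on some scalar linear instance satisfying Assumptions 1–3.

**Theorem 1 (Determinism Trap).** For large $T$, every deterministic symmetric method with budget $T$ has an instance satisfying Assumptions 1–3 on which
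$$\mathbb E\|\hat\alpha-\alpha^*\|^2\ \ge\ c\,\frac{\sigma_\alpha^2+\kappa s^2}{\rho^2T}=\frac cT\Big(\frac{\sigma_\alpha^2}{\rho^2}+\frac{L^4\sigma_\theta^2}{\mu^3\rho^3}\Big).$$
For $\kappa\ge400$, the bound $c\kappa s^2/(\rho^2T)$ holds with $\nabla^2_{\theta\theta}R=\mu I$, bounded gradient noise and exact residuals. It also holds if the method may make any number $N$ of residual calls, fixed independently of the dimensions.

*Implication:* Avoiding Jacobians does not avoid variance amplification. The bound carries over to any larger instance class, such as those allowing Polyak–Łojasiewicz lower levels or Markovian noise.

*Remark:* The instance depends on $T$ and on the method. For $N=T$ it has $d=O(T)$ and $\log p=O(T\log T)$. For methods equivariant under all orthogonal maps of $\theta$, $p=O(T^2)$ suffices (Appendix A.2).

### 5.3 Convergence Analysis

**Theorem 2 (Matching Upper Bound).** Algorithm 1 is deterministic and symmetric. Under Assumptions 1–3, for large $T$,
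$$\mathbb E\|\hat\alpha-\alpha^*\|^2\le C\,\frac{\sigma_\alpha^2+\kappa s^2}{\rho^2T}.$$

**Theorem 3 (Escape by Randomization).** Under Assumptions 1–3, for large $T$, a symmetric method with random inner-loop lengths and budget $T$ achieves
$$\mathbb E\|\hat\alpha-\alpha^*\|^2\le C\,\frac{S^2\log^2(2\kappa)}{\rho^2T}.$$

*Remark:* Suppose a method picks at random among $m$ deterministic symmetric ones. Running all of them and averaging the outputs with the same weights has budget $mT$ and no larger error, by Jensen's inequality. Its worst-case error is therefore at least $c\kappa s^2/(m\rho^2T)$. For $\sigma_\alpha=0$, matching Theorem 3 needs $m=\Omega(\kappa/\log^2(2\kappa))$.

**Theorem 4 (Escape by Monotonicity).** In addition to Assumptions 1–3, let $H$ be $\rho$-strongly monotone. For each integer $m\ge1$ and large $T$ (depending also on $m$), a deterministic symmetric method with budget $T$ achieves
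$$\mathbb E\|\hat\alpha-\alpha^*\|^2\le\big(C\log^3(2\kappa)\big)^m\kappa^{1/m}\,\frac{S^2}{\rho^2T}.$$
For large $\kappa$, optimizing $m$ gives the factor $\exp\big(O(\sqrt{\log\kappa\,\log\log\kappa})\big)$.

*Implication:* In single-level problems, the usual extragradient bounds are the same under one-point and full strong monotonicity. With a noisy lower level, the two conditions are polynomially separated for deterministic symmetric methods.

## 6 Conclusion and Future Work

Under Assumptions 1–3, the upper-level rate of [1] improves to $(\sigma_\alpha^2+\kappa s^2)/(\rho^2T)$, and no deterministic symmetric method improves it further by more than a constant factor. Random inner-loop lengths do.

The lower bound is a high-dimensional statement about Lipschitz instances. It does not cover Jacobian oracles, reuse of one sample at several points, or classes with uniformly bounded second derivatives of $h$. The upper bounds use fresh samples, and we do not claim that the factors in Theorems 3 and 4 are optimal. A natural next question is how the deterministic penalty grows with $d$.

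## Appendix A: Complete Proofs

### A.1 Proof of Proposition 1 (Linear Benchmark)

Take $R=\frac\mu2\big(\theta-(\rho\alpha+b_1)/L\big)^2$ and $h=L\theta+b_2$, with Gaussian noises. Then $H(\alpha)=\rho\alpha+b_1+b_2$. A gradient call observes $b_1$ with variance $s^2$, and a residual call observes $b_2$ with variance $\sigma_\alpha^2$.

The two instances $(b_1,b_2)=\pm(s,\sigma_\alpha)/(2\sqrt T)$ are admissible for large $T$. Their roots are $(s+\sigma_\alpha)/(\rho\sqrt T)$ apart, and their transcripts have KL divergence at most $1$. Le Cam's two-point bound gives the claim. ∎

### A.2 Proof of Theorem 1 (Determinism Trap)

**Goal:** By Proposition 1, it suffices to prove the bound $c\kappa s^2/(\rho^2T)$ for $\kappa\ge400$.

**Lemma A.1 (Decoy Field).** Let $d\ge2n$, $\ell>0$ and $k(x,x')=\exp(-\|x-x'\|^2/(2\ell^2))$. Given $z_1,\dots,z_n\in\mathbb R^d$, one can choose orthonormal $u_1,\dots,u_n\in\mathbb R^d$ and $\varphi:\mathbb R^d\to\mathbb R^n$ so that, with $V(x)=\sum_i\varphi_i(x)u_i$:

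1. $\varphi(z_i)$ and $V(z_i)$ depend only on $z_1,\dots,z_i$.
2. $\|\varphi\|\le1$, $\varphi$ is $1/\ell$-Lipschitz, and $\langle\varphi(x),\varphi(z_i)\rangle=k(x,z_i)$ for all $x$ and $i$.
3. $|\langle V(x),x\rangle|\le5\ell$ for all $x$.

*Proof.* Let $\Phi$ be a Hilbert-space feature map with $\langle\Phi(x),\Phi(x')\rangle=k(x,x')$. It has unit norm, and it is $1/\ell$-Lipschitz because $2-2k(x,x')\le\|x-x'\|^2/\ell^2$.

Apply Gram–Schmidt to $\Phi(z_1),\dots,\Phi(z_n)$ to get $f_1,\dots,f_n$, with $f_i=0$ at a dependent step. Set $\varphi_i(x)=\langle\Phi(x),f_i\rangle$. By a fixed rule, choose a unit vector $u_i$ orthogonal to $z_1,\dots,z_i,u_1,\dots,u_{i-1}$. Items 1 and 2 follow because $\Phi(z_i)\in\operatorname{span}(f_1,\dots,f_i)$.

For item 3, put $b_i=\langle x,u_i\rangle/\ell$ and $\tau_i=\sum_{j\ge i}b_j^2$. Fix $i$, and let $x'$ be $x$ with its components along $u_i,\dots,u_n$ removed. These vectors are orthogonal to $z_1,\dots,z_i$, so
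$$k(x,z_j)=e^{-\tau_i/2}k(x',z_j)\qquad(j\le i).$$
Hence $\Phi(x)$ and $e^{-\tau_i/2}\Phi(x')$ have the same projection onto $\operatorname{span}(f_1,\dots,f_i)$. This gives $\sum_{j\le i}\varphi_j(x)^2\le e^{-\tau_i}$.

For each integer $m\ge0$, the indices with $m\le\tau_i<m+1$ form an interval. Its first index shows that $\sum b_i^2\le m+1$ over the interval. Its last index shows that $\sum\varphi_i(x)^2\le e^{-m}$. By Cauchy–Schwarz, applied twice,
$$|\langle V(x),x\rangle|\le\ell\sum_{m\ge0}\sqrt{m+1}\,e^{-m/2}\le\ell\,(1-e^{-1/2})^{-3/2}<5\ell.\qquad∎$$

**Step 1: Parameters and normalization.** By adding ignored calls, assume the method makes exactly $T$ gradient calls and $N$ residual calls. Let $T\ge\kappa^2$, $n=T+N$ and $d=2n+2$. Set
$$\beta=\frac{\sqrt\kappa}{20}\ge1,\qquad B=\frac s2,\qquad \nu=\frac{\beta B}{14\sqrt T},\qquad \varepsilon=\frac\nu{56},\qquad \ell=\frac\varepsilon\beta .$$
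Let $q$ be the least power of two with $q\ge8\sqrt T$, and let $\Omega=\{\pm1\}^n\times\mathbb F_q^T$. Give $\mathbb R^\Omega$ the root-mean-square norm. This is the Euclidean norm after a common rescaling of the coordinates, which commutes with permutations.

We will construct $Y:\mathbb R^d\to\mathbb R^\Omega$, $F:\mathbb R^d\times\mathbb R^\Omega\to\mathbb R^d$ and $x^*$ such that
$$\operatorname{Lip}Y\le\tfrac\kappa2,\qquad \operatorname{Lip}_xF\le\tfrac\kappa4,\qquad \operatorname{Lip}_yF\le\tfrac12,\tag{2}$$
$$\langle F(x,Y(x)),x-x^*\rangle\ge\|x-x^*\|^2\quad\text{for all }x.\tag{3}$$
For $\theta=(\theta',\theta'')\in\mathbb R^d\times\mathbb R^\Omega$, the instance is
$$\theta^*(\alpha)=\Big(\frac{L\alpha}{2\mu},\frac{Y(\rho\alpha)}L\Big),\qquad R=\frac\mu2\|\theta-\theta^*(\alpha)\|^2,\qquad h=F\Big(\frac{2\rho\mu}L\theta',\,L\theta''\Big).$$
By (2), both $h$ and $\mu\theta^*$ are $L/\sqrt2$-Lipschitz, so Assumption 1 holds. Since $H(\alpha)=F(\rho\alpha,Y(\rho\alpha))$, (3) gives the stability inequality with $\alpha^*=x^*/\rho$.

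Residual calls are exact. A gradient call returns $\nabla_\theta R$ with $Y(\rho\alpha)$ replaced by an estimate $\hat Y$. Assumption 2 then requires $\hat Y$ to be unbiased with mean squared error at most $s^2$.

The *location* of a call is $\rho\alpha$ for a gradient call and $2\rho\mu\theta'/L$ for a residual call.

**Step 2: The noise.** With $\varphi$ to be supplied by Lemma A.1, define
$$Y(x)(\omega,\xi)=\nu\langle\omega,\varphi(x)\rangle,\qquad(\omega,\xi)\in\Omega.$$
Then $\|Y(x)\|\le\nu$ and $\operatorname{Lip}Y\le\nu/\ell=56\beta\le\kappa/2$.

Obtain $Y^\circ$ by truncating each coordinate of $Y$ to $[-B,B]$ and rounding toward zero to a multiple of $2B/q$. Label the elements of $\mathbb F_q$ by $1,\dots,q$. A gradient call independently draws uniform $a\in\mathbb F_q^T$, uniform $a'\in\mathbb F_q$, and $\chi\sim\operatorname{Bernoulli}(1/(4T))$. It sets
$$Q(\omega,\xi)=\begin{cases}+B&\text{if the label of }\langle a,\xi\rangle+a'\text{ is at most }\frac q2\big(1+Y^\circ(\omega,\xi)/B\big),\\-B&\text{otherwise,}\end{cases}$$
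and uses $\hat Y=Q+4T\chi\,(Y-Y^\circ)$. Since $\mathbb EQ=Y^\circ$, this estimate is unbiased. It is also bounded.

In each coordinate, $|Y-Y^\circ|\le2B/q+Y^2/(4B)$. The average of $\langle\omega,\varphi\rangle^4$ over $\omega$ is at most $3$, and $\nu^2\le B^2/\sqrt T$. Therefore $\|Y-Y^\circ\|\le0.7B/\sqrt T$, and
$$\mathbb E\|\hat Y-Y\|^2\le B^2+4T\|Y-Y^\circ\|^2\le3B^2\le s^2 .$$

**Step 3: A reference run.** Simulate the method, feeding the successive locations to Lemma A.1 as $z_1,\dots,z_n$.

- Answer the $t$-th gradient call using $\chi=0$, $a'=0$ and $a$ equal to the $t$-th basis vector. Call the resulting vector $Q_t$.
- Answer a residual call at location $x$ by $2x+\varepsilon\beta V(x)$.

By item 1 of the lemma, each answer is determined when it is needed. The run is deterministic, and it fixes $\varphi$, $V$, $Y$ and an output $\hat\alpha$.

Write $(x_j,y_j)$ for the arguments of $F$ in the $j$-th residual call. Call $j$ *accurate* if $\|y_j-Y(x_j)\|<\nu/2$.

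**Step 4: One direction serves all accurate calls.** Regard $(\omega,\xi)$ as a uniform random point of $\Omega$, so that vectors in $\mathbb R^\Omega$ become random variables. The locations are constants.

Each $y_j$ is a function of $\mathbf Q=(Q_1,\dots,Q_T)$. To see this, take two coordinates with the same value of $\mathbf Q$. If their past gradient responses agree, swapping them leaves the method's data unchanged. By symmetry, the next query agrees on them, and then so does the next gradient response. Induction proves the claim.

A sign with mean $b$ has KL divergence between $b^2/2$ and $b^2$ from a fair sign. Given $\omega$, the $Q_t$ are independent, because $Q_t$ uses only $\xi_t$. Hence the mutual information satisfies
$$I(\omega;\mathbf Q)\le T\nu^2/B^2=\beta^2/196 .$$
Let $\bar\omega=\mathbb E[\omega\mid\mathbf Q]$ and $\Gamma=\mathbb E[\bar\omega\bar\omega^\top]$, so that $0\preceq\Gamma\preceq I$. The coordinates of $\omega$ are independent, so
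$$\|\Gamma\|_F^2\le\operatorname{tr}\Gamma\le2\sum_iI(\omega_i;\mathbf Q)\le2I(\omega;\mathbf Q)\le\beta^2/98.\tag{4}$$

The vector $\varphi(x_j)$ has unit norm. The best predictor of $Y(x_j)$ from $\mathbf Q$ therefore has mean squared error $\nu^2\big(1-\varphi(x_j)^\top\Gamma\varphi(x_j)\big)$. For accurate $j$ this gives
$$\varphi(x_j)^\top\Gamma\varphi(x_j)\ge3/4.\tag{5}$$

Let $\pi$ be any probability vector on the accurate calls, and put $\Sigma=\sum_j\pi_j\varphi(x_j)\varphi(x_j)^\top$. Using $0<k\le1$, then (4) and (5),
$$\Big\|\sum_j\pi_jV(x_j)\Big\|^2=\sum_{i,j}\pi_i\pi_jk(x_i,x_j)\ge\sum_{i,j}\pi_i\pi_jk(x_i,x_j)^2=\|\Sigma\|_F^2\ge\frac{(\operatorname{tr}\Sigma\Gamma)^2}{\|\Gamma\|_F^2}\ge\frac{49}{\beta^2}.$$

Let $g$ be the unit vector pointing to the minimum-norm point of $\operatorname{conv}\{V(x_j):j\text{ accurate}\}$. If no call is accurate, let $g=0$. Then
$$\beta\langle V(x_j),g\rangle\ge7\ \text{ for accurate }j,\qquad\quad\langle V(x),g\rangle\ge0\ \text{ for all }x.\tag{6}$$
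The first inequality follows from the optimality condition for that point. The second follows from $\langle V(x),V(x_j)\rangle=k(x,x_j)>0$.

**Step 5: Completing the instance.** Since $d=2n+2$, there is a unit vector $v$ orthogonal to all $z_i$, all $u_i$ and $\hat\alpha$. Put $x^*=\varepsilon(v-g)$, so that $\|x^*\|^2\le2\varepsilon^2$. With $r=\|x-x^*\|$, define
$$\Lambda(x)=\min\{1,(2r/\varepsilon-1)_+\},\qquad\Delta(x)=2\varepsilon\big(7-\beta\langle V(x),g\rangle\big)_+,\qquad\psi(x,y)=\Big(1-\frac{2\|y-Y(x)\|}\nu\Big)_+,$$
$$F(x,y)=2(x-x^*)+\Lambda(x)\Big[2x^*+\varepsilon\beta V(x)+\psi(x,y)\,\Delta(x)\,\frac{x-x^*}r\Big].$$
The second term is zero when $r\le\varepsilon/2$.

*Lipschitz bounds.* By (6), $0\le\Delta\le14\varepsilon$. Hence $\operatorname{Lip}_yF\le28\varepsilon/\nu=1/2$.

The bracket has norm at most $(17+\beta)\varepsilon$. On $\{r\ge\varepsilon/2\}$, the $x$-derivatives of $\Lambda$, $\varepsilon\beta V$, $\psi$, $\Delta$ and $(x-x^*)/r$ are bounded almost everywhere by $2/\varepsilon$, $\beta^2$, $2\beta/\varepsilon$, $2\beta^2$ and $2/\varepsilon$. The product rule gives
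$$\operatorname{Lip}_xF\le2+2(17+\beta)+\beta^2+28\beta+2\beta^2+28\le100\beta^2=\kappa/4 .$$
This proves (2).

*Stability.* Take $y=Y(x)$, so that $\psi=1$. For $r\le\varepsilon/2$, (3) is immediate. Otherwise, the inner product of the bracket with $x-x^*$ is
$$2\langle x^*,x-x^*\rangle+\varepsilon\beta\langle V(x),x\rangle+\big(\varepsilon^2\beta\langle V(x),g\rangle+\Delta(x)\,r\big).$$
The first term is at least $-r^2-2\varepsilon^2$. The second is at least $-5\varepsilon^2$, by Lemma A.1. The third is at least $7\varepsilon^2$, because $r\ge\varepsilon/2$. Thus $\langle F,x-x^*\rangle\ge2r^2-\Lambda r^2\ge r^2$, which proves (3).

Finally, $\|\alpha^*\|\le\sqrt2\varepsilon/\rho$ and $\|\theta^*(0)\|\le\nu/L$ are at most $D$ for large $T$. The instance is admissible.

*Consistency.* Each $x_j$ is orthogonal to $v$, so $r\ge\varepsilon$ and $\Lambda(x_j)=1$. If $j$ is accurate, then $\Delta(x_j)=0$ by (6). If not, then $\psi(x_j,y_j)=0$. In both cases $F(x_j,y_j)=2x_j+\varepsilon\beta V(x_j)$, the answer given in the reference run.

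**Step 6: The actual run.** Let $(a_t,a'_t,\chi_t)$ be the draws for the $t$-th gradient call. The vectors $a_1,\dots,a_T$ are linearly dependent with probability at most $1/(q-1)\le1/7$. Some $\chi_t$ equals $1$ with probability at most $1/4$. With probability at least $1/2$, neither happens.

On that event,
$$(\omega,\xi)\mapsto\big(\omega,(\langle a_t,\xi\rangle+a'_t)_{t\le T}\big)$$
is a permutation of $\Omega$. Composition with it fixes every $Y(x)$, and so leaves $F$ unchanged. At any given location, it turns the $t$-th reference estimate into the $t$-th actual estimate.

By symmetry and induction, the actual run is the reference run with the coordinates of $\theta''$ permuted. In particular, it has the same output $\hat\alpha\perp v$. Therefore
$$\mathbb E\|\hat\alpha-\alpha^*\|^2\ge\frac{\varepsilon^2}{2\rho^2}=\frac{\kappa s^2}{800\cdot1568^2\,\rho^2T}.\qquad∎$$

**Remark on dimension.** Suppose the method is equivariant under all orthogonal maps of $\theta$. Its $\theta$-queries then lie in the span of past gradient responses, since reflecting the complement of that span fixes its data.

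Use instead $Y=(\nu\varphi,0)\in\mathbb R^n\times\mathbb R^{T^2}$, with noise $\pm s$ times a uniform basis vector of the second factor. The reference run uses distinct basis vectors. With probability at least $1/2$, the actual run is an orthogonal image of it.

Let $G=\sum\varphi(z_i)\varphi(z_i)^\top$, summed over gradient calls. Each $y_j$ is a linear combination of the estimates $\hat Y$. The ridge regression formula then gives (5) with $\Gamma=G(G+s^2\nu^{-2}I)^{-1}$. This matrix satisfies $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma\le T\nu^2/s^2\le\beta^2/98$. The rest of the proof is unchanged.

### A.3 Proof of Theorem 2 (Matching Upper Bound)

**Goal:** Show that $O(\kappa)$ accurate evaluations per stage suffice.

**Lemma A.2 (Inner Loop).** There is $n_0$, depending only on the fixed parameters, such that for $n\ge n_0$ and $\alpha\in\mathcal A$,
$$\|\mathbb E\hat H_n(\alpha)-H(\alpha)\|^2\le2s^2/n,\qquad\mathbb E\|\hat H_n(\alpha)-H(\alpha)\|^2\le2S^2/n .$$

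*Proof.* Let $t_0=L/\mu$ and $E_t=\mathbb E\|\theta_t-\theta^*(\alpha)\|^2$. An exact gradient step of size $\eta\le1/L$ is a $(1-\mu\eta)$-contraction. Hence
$$(t+t_0)^2E_t\le(t+t_0-1)^2E_{t-1}+\sigma_\theta^2/\mu^2 .$$
Since $E_0\le D^2(1+t_0)^2$, summing gives $E_n\le2\sigma_\theta^2/(\mu^2n)$ for large $n$. Now use that $h$ is $L$-Lipschitz, and that the averaged residual noise is conditionally centered with variance at most $\sigma_\alpha^2/n$. ∎

We also use the standard prox inequality [16]. If $z=\Pi(x-\gamma u)$, $x^+=\Pi(x-\gamma u')$ and $x^\circ\in\mathcal A$, then
$$\|x^+-x^\circ\|^2\le\|x-x^\circ\|^2-\|z-x\|^2+\gamma^2\|u-u'\|^2-2\gamma\langle u',z-x^\circ\rangle.\tag{7}$$

**Lemma A.3 (One Stage).** Let $K$ be $2\kappa\lambda$-Lipschitz, and let $x^\circ\in\mathcal A$ satisfy $\langle K(x),x-x^\circ\rangle\ge\lambda\|x-x^\circ\|^2$ on $\mathcal A$. Suppose $K$ is estimated with squared bias at most $\mathsf b$ and mean squared error at most $\mathsf v$. Then $\lceil24\kappa\rceil$ extragradient steps with $\gamma=1/(6\kappa\lambda)$ take the mean squared distance to $x^\circ$ from $E$ to at most
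$$e^{-2}E+2(\mathsf b+\mathsf v/\kappa)/\lambda^2 .$$

*Proof.* Apply (7) with $u,u'$ the estimates of $K(x),K(z)$. We have
$$\gamma^2\mathbb E\|u-u'\|^2\le\tfrac13\mathbb E\|z-x\|^2+6\gamma^2\mathsf v,$$
$$-2\gamma\,\mathbb E\langle u',z-x^\circ\rangle\le-\gamma\lambda\,\mathbb E\|z-x^\circ\|^2+\gamma\mathsf b/\lambda,$$
and
$$\|z-x^\circ\|^2\ge\tfrac12\|x-x^\circ\|^2-\|z-x\|^2.\tag{8}$$
The total coefficient of $\mathbb E\|z-x\|^2$ is negative. So one step takes $E$ to at most $(1-\gamma\lambda/2)E+\gamma\mathsf b/\lambda+6\gamma^2\mathsf v$. Iterating proves the lemma. ∎

We will repeatedly use the following consequence of summing a geometric series. If $n_i=2^in_0$, $E_0\le D^2$ and $W>0$, then
$$E_i\le\tfrac14E_{i-1}+\frac W{n_i}\ \text{ for all }i\quad\Longrightarrow\quad E_I\le4^{-I}D^2+\frac{2W}{n_I}\le\frac{3W}{n_I}\ \text{ for large }I.\tag{9}$$

For Algorithm 1, take $K=H$ and $\lambda=\rho$. The two lemmas give (9) with $W=8(\sigma_\alpha^2+\kappa s^2)/(\kappa\rho^2)$. The first $I$ stages cost at most $100\kappa n_I$, so the last completed stage has $n_I\ge T/(200\kappa)$. The method is symmetric because SGD from $0$ commutes with permutations. ∎

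### A.4 Proof of Theorem 3 (Escape by Randomization)

**Goal:** Divide the squared bias by $\kappa$ at logarithmic cost.

**Step 1: The estimator.** Let $J=\lceil\log_2(2\kappa)\rceil$. In Algorithm 1, replace $\hat H_n$ by
$$\hat H_n+\sum_{j=1}^J2^j\chi_j\big(\hat H_{2^jn}-\hat H_{2^{j-1}n}\big),\qquad\chi_j\sim\operatorname{Bernoulli}(2^{-j}).$$
All coins and estimates are independent, and a difference is computed only if its coin is $1$.

The mean is $\mathbb E\hat H_{2^Jn}$, so $\mathsf b\le S^2/(\kappa n)$. By Lemma A.2, each of the $J$ corrections has second moment at most $12S^2/n$. Hence $\mathsf v\le15JS^2/n$. The expected cost is at most $3Jn$.

**Step 2: A fixed budget.** Draw all coins of a stage at its start, and skip the stage if it would cost more than $1500\kappa Jn$. By Markov's inequality this has probability at most $1/10$, independently of the starting point.

The resulting squared error is at most that of the unskipped stage, plus the starting squared error on the skip event. Since $e^{-2}+1/10\le1/4$, (9) holds with $W=32JS^2/(\kappa\rho^2)$. A fixed number $I$ of stages with $n_I\ge cT/(\kappa J)$ fits in the budget. This gives error at most $CJ^2S^2/(\rho^2T)$. ∎

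### A.5 Proof of Theorem 4 (Escape by Monotonicity)

**Goal:** Reduce the condition number recursively, losing a factor $O(J^3)$ each time, with $J=\lceil\log_2(2\kappa)\rceil$.

Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. For $\lambda\ge\rho$ and a known vector $w$, consider
$$K(x)=H(x)+(\lambda-\rho)x-w .$$
This map is $\lambda$-strongly monotone and $(\lambda+2\kappa\rho)$-Lipschitz. Let $\mathcal N$ be the normal cone of $\mathcal A$, and define $\operatorname{res}_K(x)=\operatorname{dist}(0,K(x)+\mathcal N(x))$. Its unique zero $x_K\in\mathcal A$ satisfies $\langle K(x),x-x_K\rangle\ge\lambda\|x-x_K\|^2$ on $\mathcal A$. By Lemma A.2, evaluating $K$ with $L^2$ error $\delta$ costs at most $3S^2/\delta^2$ for small $\delta$.

For $A\ge1$, let $\mathsf P(\lambda_0,A)$ be the following statement. For each $\lambda\ge\lambda_0$ and all sufficiently small $\delta$, uniformly in $w$ and the instance, a deterministic symmetric method with budget $AS^2/\delta^2$ returns $x\in\mathcal A$ with $\|x-x_K\|_{L^2}\le\delta/\lambda$. Uniformity lets us apply it conditionally when $w$ depends on earlier samples.

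For $\lambda\ge\kappa\rho$, the map $K$ is $3\lambda$-Lipschitz. Lemma A.3 with $2$ in place of $\kappa$, together with (9), proves $\mathsf P(\kappa\rho,C)$.

**Step 1: From distance to residual.** Assume $\mathsf P(\lambda_0,A)$ and let $\lambda\ge\lambda_0$. Put $K_0=K$ and $\lambda_j=2^j\lambda$. For $j=0,\dots,J$, compute $x_j$ with $\|x_j-x_{K_j}\|_{L^2}\le\delta/\lambda_j$, and set $K_{j+1}=K_j+\lambda_j(\cdot-x_j)$.

The resolvent of $(K_j+\mathcal N)/\lambda_j$ is nonexpansive, fixes $x_{K_j}$, and sends $x_j$ to $x_{K_{j+1}}$. So $\|x_{K_{j+1}}-x_{K_j}\|\le\|x_j-x_{K_j}\|$. Summing gives $\|x_J-x_j\|_{L^2}\le3\delta/\lambda_j$.

The map $K_J$ is $2\lambda_J$-Lipschitz. Evaluate it at $x_J$ with error $\zeta$, where $\|\zeta\|_{L^2}\le\delta$, and set
$$x^+=\Pi\big(x_J-(K_J(x_J)+\zeta)/\lambda_J\big).$$
The exact version of this step fixes $x_{K_J}$, so $\|x^+-x_J\|_{L^2}\le5\delta/\lambda_J$. The optimality condition for the projection gives $\operatorname{res}_{K_J}(x^+)\le3\lambda_J\|x^+-x_J\|+\|\zeta\|$. Therefore
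$$\|\operatorname{res}_K(x^+)\|_{L^2}\le16\delta+\sum_{j<J}\lambda_j\|x^+-x_j\|_{L^2}\le(21+3J)\delta\le24J\delta .$$
After rescaling $\delta$, a residual of $L^2$ size $\delta$ costs at most $CJ^3AS^2/\delta^2$.

**Step 2: From residual to distance.** Let $M\ge1$, assume $\mathsf P(M\lambda_0,A)$, and let $\lambda\ge\lambda_0$. Put $\gamma=1/(M\lambda)$.

Given $x\in\mathcal A$, apply Step 1 to $K+(\cdot-x)/\gamma$, whose modulus exceeds $M\lambda_0$. At cost $CJ^3AS^2/(M\delta^2)$, it yields a point $z$ for which there is a vector
$$\varrho\in K(z)+(z-x)/\gamma+\mathcal N(z),\qquad\|\varrho\|_{L^2}\le\sqrt M\delta .$$
The inclusion says that $z=\Pi(x-\gamma(K(z)-\varrho))$. Evaluate $K(z)$ with error $\zeta$, where $\|\zeta\|_{L^2}\le\delta$, and set $x^+=\Pi(x-\gamma(K(z)+\zeta))$. By (7), (8) and $\gamma\lambda\le1$,
$$\mathbb E\|x^+-x_K\|^2\le\Big(1-\frac1{2M}\Big)\mathbb E\|x-x_K\|^2+4\gamma^2M\delta^2+\frac{\gamma\delta^2}\lambda .$$

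A stage of $\lceil4M\rceil$ such steps takes $E$ to at most $E/4+10\delta^2/\lambda^2$, at cost $C(J^3A+M)S^2/\delta^2$. Start from $x=0$ with a fixed, sufficiently small $\delta$, and halve $\delta^2$ at each stage. Then (9) gives
$$\mathsf P(M\lambda_0,A)\ \Longrightarrow\ \mathsf P\big(\lambda_0,\,C(J^3A+M)\big).$$

**Step 3: Recursion.** Take $M=\kappa^{1/m}$ and apply this implication $m$ times, starting from $\mathsf P(\kappa\rho,C)$. This proves $\mathsf P\big(\rho,(CJ^3)^m\kappa^{1/m}\big)$. For $\lambda=\rho$ and $w=0$ we have $K=H$ and $x_K=\alpha^*$, which gives the theorem. ∎
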